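\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\eqdef}{\overset{\Delta}{=}}
\newcommand{\Li}{\mathcal{L}_i}
\newcommand{\tran}{{\sf T}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Importance Sampling for Federated Learning\\ beyond Small Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In importance sampling federated averaging, a server samples agents with unequal probabilities, and each selected agent runs several epochs on non-uniformly sampled data. The existing mean-square-error bound for this algorithm requires a small step-size. We prove a bound for all step-sizes at which the individual local updates are stable, for arbitrary inclusion probabilities and epoch sizes. The error caused by the local epochs grows quadratically with the step-size up to a threshold, and only linearly beyond it. This improves the best earlier bounds known to us, even under full participation, by up to the square root of the condition number. Matching examples show that the bound is sharp. It contains a logarithmic factor that is unavoidable with one agent per iteration and that disappears with two suitably sampled agents. We also derive the corresponding inclusion probabilities.
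\end{abstract}

\noindent\textbf{Index Terms:} federated learning, importance sampling, local SGD, heterogeneous agents, lower bounds

\section{Introduction and Related Material}

Communication is the scarce resource in federated learning \cite{mcmahan}, and agents save it by performing many updates between two exchanges with the server. Let agent $k=1,\ldots,K$ hold $N_k$ samples $x_{k,n}$. The agents seek
\begin{equation}
w^o\eqdef\argmin_{w\in\mathbb{R}^M}\frac1K\sum_{k=1}^KP_k(w),\qquad P_k(w)\eqdef\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}),
\end{equation}
where the risks are $\nu$-strongly convex and the losses have $\delta$-Lipschitz gradients. We write $\kappa=\delta/\nu$.

Rizk, Vlaski and Sayed \cite{rvs} proposed the ISFedAvg algorithm, which samples both agents and data non-uniformly. Their main theorem bounds the error $\we_i=w^o-w_i$ by
\begin{equation}\label{eq:old}
\E\|\we_i\|^2\le O(\lambda^i)+O(\mu)(\sigma_s^2+\xi^2)+O(\mu^3)\sigma_q^2
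\end{equation}
for sufficiently small $\mu$. Here $\lambda<1$, the constants $\sigma_s^2,\sigma_q^2$ bound the sampling noise, and $\xi$ bounds the distance from $w^o$ to the local minimizers. The analysis in \cite{rvs2} requires $\mu<2\nu/\delta^2$. Since $\mu$ is the sum of the local steps of an iteration, all epochs together then advance no further than one ordinary gradient step. Local epochs can improve on the rate of gradient descent only when $\mu\gg1/\delta$.

Other analyses of federated averaging can be divided according to whether they reach this range. The bounds in \cite{khaled,koloskova,scaffold} take $\mu=O(1/\delta)$, as do those of \cite{chen} for non-uniform sampling and of \cite{abc} for general noise. Reference \cite{woodworth} allows larger steps if the local gradients are uniformly close to each other. Two further works allow them while measuring heterogeneity only at $w^o$, through $\zeta^2=\frac1K\sum_k\|\nabla P_k(w^o)\|^2$. Both assume full participation. The authors of \cite{mangold} bound the squared bias by $\mu^2\kappa^2\zeta^2$, and the reshuffling analysis of \cite{fedrr} gives a term of order $\mu^2\kappa\zeta^2$. Once $\mu\ge1/\sqrt{\nu\delta}$, neither improves on the bound $\zeta^2/\nu^2$ that follows from contraction alone. More precise information is available for quadratic risks \cite{charles,mwang}. For the stochastic proximal point method, which replaces the epochs by an exact proximal step, the error is known to be $O(\mu\zeta^2/\nu)$ at every step-size \cite{khaledjin}. Lower bounds for convex risks appear in \cite{glasgow,patel24,patel26}.

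To our knowledge, these works leave open the size of the error for $1/\delta\ll\mu\ll1/\nu$. We determine it. With full participation and exact gradients, the worst-case steady-state error is of order
\begin{equation}\label{eq:law}
\frac{\mu}{\nu}\min\{1,\mu\delta\}\,\zeta^2 .
\end{equation}
At $\mu=1/\sqrt{\nu\delta}$, this is smaller by a factor $\sqrt\kappa$ than the bounds for federated averaging quoted above. For $\mu=O(1/\delta)$ it has the known order. Theorem \ref{thm:main} gives the bound under general two-level importance sampling, and Section \ref{sec:lower} gives the matching examples.

Sampling is without replacement at both levels. At iteration $i$ the server draws a set $\Li$ of $L$ agents, and at epoch $e$ agent $k$ draws a mini-batch $\mathcal B_{k,i,e}$ of size $B_k$. As in \cite{rvs}, the \emph{normalized inclusion probabilities}, assumed positive, are
\begin{equation}
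p_k\eqdef\frac{\mathbb P(k\in\Li)}{L},\qquad p_n^{(k)}\eqdef\frac{\mathbb P(n\in\mathcal B_{k,i,e})}{B_k}.
\end{equation}
At large step-sizes one more feature of the sampling scheme matters. Write $\Var z=\E\|z-\E z\|^2$ and $\langle z\rangle=\frac1L\sum_{k\in\Li}z_k$. Let $\chi$ be the smallest number not below $1/L$ such that, for all deterministic vectors $z_k$,
\begin{equation}\label{eq:chi}
\Var\langle z\rangle\le\chi\sum_{k}p_k\Big\|z_k-\sum_jp_jz_j\Big\|^2 .
\end{equation}
Jensen's inequality gives $\chi\le1$. Uniform sampling has $\chi=1/L$. So does pivotal sampling with any prescribed inclusion probabilities, because its variance never exceeds that of sampling with replacement \cite{chauvet}. For instance, take two of four agents. A uniformly chosen pair has $\chi=1/2$, whereas a fair choice between $\{1,3\}$ and $\{2,4\}$ has the same $p_k$ but $\chi=1$.

\section{Algorithm Description}

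We study ISFedAvg \cite{rvs} without modification. Agent $k$ runs $E_k$ epochs. Its total step, its step per epoch, and its weighted mini-batch loss are
\begin{equation}\label{eq:f}
\mu_k\eqdef\frac{\mu}{Kp_k},\qquad \eta_k\eqdef\frac{\mu_k}{E_k},\qquad
f_{k,e}(w)\eqdef\frac1{B_k}\sum_{b\in\mathcal B_{k,i,e}}\frac{Q_k(w;x_{k,b})}{N_kp_b^{(k)}} .
\end{equation}
Thus $\E f_{k,e}=P_k$ and $p_k\mu_k=\mu/K$. All agent sets and mini-batches are drawn independently of each other.

\begin{algorithm}[h]
\caption{(Importance Sampling Federated Averaging \cite{rvs})}
\begin{algorithmic}
\STATE \textbf{given} $w_0$
\FOR{$i=1,2,\ldots$}
\STATE Draw $\Li$ with inclusion probabilities $Lp_k$.
\FOR{$k\in\Li$}
\STATE $w_{k,0}=w_{i-1}$
\STATE $w_{k,e}=w_{k,e-1}-\eta_k\nabla f_{k,e}(w_{k,e-1})$ for $e=1,\ldots,E_k$
\ENDFOR
\STATE $w_i=\frac1L\sum_{k\in\Li}w_{k,E_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

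In the analysis we let every agent run its epochs, and the server discards the results of those outside $\Li$. This does not change the iterates.

\section{Algorithm Convergence}

\subsection{Modeling Conditions}

Our first condition is that of \cite{rvs}.

\begin{assumption}\label{as:convex}
Each $P_k$ is $\nu$-strongly convex. Each $Q_k(\cdot\,;x_{k,n})$ is convex and has a $\delta$-Lipschitz gradient.
\end{assumption}

It follows that $f_{k,e}$ is convex and that its gradient is Lipschitz with constant $\delta_k\eqdef\delta\max_n1/(N_kp_n^{(k)})\ge\delta$. We do not need a bound $\xi$ on the local minimizers. We also replace the small step-size condition by stability of a single epoch.

\begin{assumption}\label{as:stable}
For some $\epsilon\in(0,1]$ and all $k$, it holds that $\eta_k\delta_k\le2-\epsilon$.
\end{assumption}

The number $2$ cannot be increased: with losses $\frac\delta2\|w\|^2$, uniform sampling and equal epoch sizes, the algorithm diverges when $\eta_k\delta>2$. Below, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line.

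\subsection{Main Convergence Result}

The variability of agent $k$ is measured at $w^o$ only:
\begin{equation}
g_k\eqdef\nabla P_k(w^o),\qquad \sigma_k^2\eqdef\Var\nabla f_{k,e}(w^o),\qquad s_k^2\eqdef\|g_k\|^2+\frac{\sigma_k^2}{E_k}.
\end{equation}
Note that $\sum_kg_k=0$. The error is governed by two constants:
\begin{align}
\sigma^2&\eqdef\Var\Big(\frac1L\sum_{k\in\Li}\frac{g_k}{Kp_k}\Big)+\frac1{LK^2}\sum_k\frac{\sigma_k^2}{p_kE_k},\label{eq:sigma}\\
\Gamma&\eqdef\frac1{K^2}\sum_k\frac{m_ks_k^2}{p_k},\qquad\text{where } m_k\eqdef\min\{1,(E_k-1)\eta_k\delta\}.\label{eq:Gamma}
\end{align}
In the terminology of \cite{rvs}, $\sigma^2$ is the exact variance of the \emph{gradient noise} at $w^o$, and $\Gamma$ accounts for the \emph{incremental noise}. We treat the server step and the local epochs in two preliminary theorems.

\begin{theorem}[\textbf{Second order moment of the server average}]\label{thm:server}
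Let the random pairs $(y_k,t_k)$ be independent of each other and of $\Li$. Then
\begin{equation}\label{eq:varid}
\Var\langle y\rangle=\Var\langle\E y\rangle+\frac1L\sum_kp_k\Var y_k .
\end{equation}
If $\sum_kp_k\E t_k=0$, then for every $\tau>0$ and every fixed vector $w$,
\begin{equation}\label{eq:server}
\E\|\langle y\rangle-\langle t\rangle\|^2\le\sum_kp_k\E\|y_k\|^2+\big((1+\tau)\chi-1\big)_+\sum_kp_k\E\|y_k-w\|^2+\Big(1+\frac1\tau\Big)\Var\langle t\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Conditioning on $\Li$ gives \eqref{eq:varid}. Let $\bar y=\sum_kp_k\E y_k$ and $A=\sum_kp_k\E\|y_k-\bar y\|^2$. By \eqref{eq:chi}, \eqref{eq:varid} and $\chi\ge1/L$, we have $\Var\langle y\rangle\le\chi A$. Hence
\[
\E\|\langle y\rangle-\langle t\rangle\|^2=\|\bar y\|^2+\Var(\langle y\rangle-\langle t\rangle)\le\|\bar y\|^2+(1+\tau)\chi A+(1+1/\tau)\Var\langle t\rangle .
\]
Finally, $\|\bar y\|^2+A=\sum_kp_k\E\|y_k\|^2$ and $A\le\sum_kp_k\E\|y_k-w\|^2$.
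\end{proof}

When $\chi<1$, we can make the middle term of \eqref{eq:server} vanish. It then does not matter how far the agents travel from their starting point.

\begin{theorem}[\textbf{Second order moments of the local epochs}]\label{thm:local}
Let Assumptions \ref{as:convex} and \ref{as:stable} hold, let agent $k$ start from a fixed $w$, and put $\beta_k=m_k\mu_k^2s_k^2$. There are a number $D_k\ge0$ and a function $t_k$ of the agent's mini-batches, with $\E t_k=\mu_kg_k$ and $\Var t_k\le\mu_k^2\sigma_k^2/E_k$, such that $y_k=w_{k,E_k}+t_k$ satisfies
\begin{align}
\E\|y_k-w^o\|^2&\le\|w-w^o\|^2-cD_k+C\beta_k,\label{eq:a}\\
\min\{1,\mu_k\nu\}\|w-w^o\|^2&\le C(D_k+\beta_k),\label{eq:b}\\
\E\|y_k-w\|^2&\le C\big(D_k\log(3+\mu_k\delta)+\beta_k\big).\label{eq:c}
\end{align}
\end{theorem}

For short local runs, the proof shifts the iterates by the gradients at $w^o$, an idea taken from \cite{rr,fedrr}. For long runs, it compares the last iterate with earlier ones, as in the last-iterate analysis of SGD \cite{shamir}.

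\begin{proof}
Translate so that $w^o=0$. We drop the index $k$, except from $\mu_k,\delta_k,\sigma_k$, and write $w_0=w,w_1,\ldots,w_E$ for the local iterates. Define
\[
\Phi(x)=P(x)-P(0)-g^\tran x,\qquad \psi_e=\E[\nabla\Phi(w_e)^\tran w_e],\qquad D=\eta\sum_{e=0}^{E-1}\psi_e .
\]
Let $b_e=\nabla f_{e+1}(0)$ and $d_e=\nabla f_{e+1}(w_e)-b_e$, so that $w_{e+1}=w_e-\eta(d_e+b_e)$. Given the past, $b_e$ has mean $g$ and $d_e$ has mean $\nabla\Phi(w_e)$. Convexity, strong convexity and co-coercivity give
\begin{equation}\label{eq:facts}
\Phi\ge0,\quad \E\Phi(w_e)\le\psi_e,\quad \nu\E\|w_e\|^2\le\psi_e,\quad \E\|\nabla\Phi(w_e)\|^2\le\delta\psi_e,\quad \E\|d_e\|^2\le\delta_k\psi_e .
\end{equation}
Put $S_e=\eta\sum_{j<e}b_j$ and $z_e=w_e+S_e=w-\eta\sum_{j<e}d_j$. Then $S_0=0$ and $\E\|S_e\|^2\le\mu_k^2s^2$ for $e\le E$. Splitting $d_j$ into its conditional mean and a martingale difference yields
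\begin{equation}\label{eq:early}
\E\|z_e-w\|^2\le2\eta^2e\delta\sum_{j<e}\psi_j+2\eta^2\delta_k\sum_{j<e}\psi_j\le(2e\eta\delta+4)D .
\end{equation}

\emph{Case 1: $(E-1)\eta\delta\le1$.} Take $t=S_E$, so that $y=z_E$. Here $\mu_k\delta\le3$, and \eqref{eq:early} gives \eqref{eq:c}. Moreover, $\eta\delta\sum_{e<E}\E\|S_e\|^2\le\beta$. We have
\[
\E\|z_{e+1}\|^2-\E\|z_e\|^2=-2\eta\psi_e-2\eta\E[\nabla\Phi(w_e)^\tran S_e]+\eta^2\E\|d_e\|^2 .
\]
The last term lies in $[0,(2-\epsilon)\eta\psi_e]$. The middle term is at most $\frac\epsilon2\eta\psi_e+\frac2\epsilon\eta\delta\E\|S_e\|^2$ in absolute value. Summing the upper bounds proves \eqref{eq:a}. Summing the lower bounds gives $\E\|z_e\|^2\ge\|w\|^2-3D-C\beta$ for every $e$. On the other hand, $\nu\E\|z_e\|^2\le2\psi_e+2\delta\E\|S_e\|^2$. Multiplying by $\eta$ and summing over $e<E$, we find
\[
\mu_k\nu\big(\|w\|^2-3D-C\beta\big)\le2D+2\beta .
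\]
Since $\mu_k\nu\le3$, this proves \eqref{eq:b}.

\emph{Case 2: $(E-1)\eta\delta>1$.} Now $\beta=\mu_k^2s^2$, and we take $t=\mu_kg$. Young's inequality with weight $1+\epsilon/4$ gives
\begin{equation}\label{eq:step}
\eta^2\E\|d_e+b_e\|^2\le(2-\epsilon/2)\eta\psi_e+C\eta^2(\|g\|^2+\sigma_k^2).
\end{equation}
We first bound the distance between two local iterates. Fix $0\le a<a'\le E$, and let $n=a'-a$ and $Z=\max_{a\le e\le a'}\E\|w_e-w_a\|^2$. By convexity, $\nabla\Phi(w_e)^\tran(w_a-w_e)\le\Phi(w_a)-\Phi(w_e)\le\Phi(w_a)$. Hence, for $a\le e<a'$,
\[
\E\|w_{e+1}-w_a\|^2-\E\|w_e-w_a\|^2\le2\eta\psi_a+2\eta\|g\|\sqrt Z+2\eta\psi_e+C\eta^2(\|g\|^2+\sigma_k^2).
\]
Sum these inequalities and use $2n\eta\|g\|\sqrt Z\le Z/2+2n^2\eta^2\|g\|^2$. Since $\eta^2(n^2\|g\|^2+n\sigma_k^2)\le n\beta/E$, we obtain
\begin{equation}\label{eq:disp}
\E\|w_{a'}-w_a\|^2\le Z\le4n\eta\psi_a+4\eta\sum_{e=a}^{a'-1}\psi_e+C\frac nE\beta .
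\end{equation}
Setting $a'=E$ and averaging over $a$ gives the main estimate, in which $\delta$ does not appear:
\begin{equation}\label{eq:key}
\frac1E\sum_{a=0}^{E-1}\E\|w_E-w_a\|^2\le8D+C\beta .
\end{equation}

Next, let $\bar w=\frac1E\sum_{e<E}w_e$. Expanding the squared norm along the run gives
\begin{equation}\label{eq:energy}
\E\|w_E\|^2=\|w\|^2-2D-2\mu_kg^\tran\E\bar w+\eta^2\sum_{e<E}\E\|d_e+b_e\|^2 .
\end{equation}
Together with \eqref{eq:step}, this implies
\[
\E\|w_E+\mu_kg\|^2\le\|w\|^2-\tfrac\epsilon2D+2\mu_kg^\tran\E(w_E-\bar w)+C\beta .
\]
By \eqref{eq:key}, the inner product term is at most $2\sqrt{\beta(8D+C\beta)}\le\frac\epsilon4D+C\beta$. This proves \eqref{eq:a}.

By \eqref{eq:facts}, $\mu_k\nu\cdot\frac1E\sum_{e<E}\E\|w_e\|^2\le D$. Therefore $\mu_k\nu\E\|\bar w\|^2\le D$ and, by \eqref{eq:key}, $\min\{1,\mu_k\nu\}\E\|w_E\|^2\le C(D+\beta)$. Identity \eqref{eq:energy} also gives $\|w\|^2\le\E\|w_E\|^2+2D+\beta+\E\|\bar w\|^2$. These three inequalities prove \eqref{eq:b}.

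For \eqref{eq:c}, let $n_0=\lceil1/(\eta\delta)\rceil<E$, and let $J\le\log_2(\mu_k\delta)$ be the largest integer with $2^Jn_0\le E$. Consider the blocks $I_0=[0,n_0)$ and $I_j=[2^{j-1}n_0,2^jn_0)$ for $1\le j\le J$. Let $a_j$ minimize $\psi_e$ over $I_j$, and put $a_{J+1}=E$. Then $a_{j+1}-a_j\le2^{j+1}n_0\le4|I_j|$, so \eqref{eq:disp} gives
\[
\E\|w_{a_{j+1}}-w_{a_j}\|^2\le D^{(j)}+C2^{j-J}\beta,\qquad D^{(j)}\eqdef16\eta\sum_{e\in I_j}\psi_e+4\eta\sum_{e=a_j}^{a_{j+1}-1}\psi_e .
\]
As $\sum_jD^{(j)}\le20D$, the triangle and Cauchy--Schwarz inequalities yield
\[
(\E\|w_E-w_{a_0}\|^2)^{1/2}\le\sqrt{20(J+1)D}+C\sqrt\beta .
\]
Finally, $a_0\eta\delta\le1$, so \eqref{eq:early} gives $(\E\|w_{a_0}-w\|^2)^{1/2}\le\sqrt{6D}+\sqrt\beta$. Since $\|t\|\le\sqrt\beta$, we arrive at \eqref{eq:c}.
\end{proof}

To state the main result, define
\begin{equation}
\rho\eqdef\sum_kp_k\min\{1,\mu_k\nu\},\qquad \ell\eqdef\log\big(3+\delta\max_k\mu_k\big),\qquad \omega\eqdef\min\Big\{\frac1{1-\chi},\,\ell\Big\},
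\end{equation}
with $\omega=\ell$ if $\chi=1$.

\begin{theorem}[\textbf{Mean-square-error at every stable step-size}]\label{thm:main}
Under Assumptions \ref{as:convex} and \ref{as:stable}, for any sampling schemes and epoch sizes, the iterates of ISFedAvg satisfy
\begin{equation}\label{eq:main}
\E\|\we_i\|^2\le(1-c\rho)^i\|\we_0\|^2+\frac{C\mu^2}{\rho}\big(\omega\sigma^2+\Gamma\big).
\end{equation}
In particular, suppose that $\mu_k\nu\le1$ for all $k$ and that $\chi\le1/2$, as for uniform or pivotal sampling of $L\ge2$ agents. Then
\begin{equation}\label{eq:main2}
\E\|\we_i\|^2\le(1-c\mu\nu)^i\|\we_0\|^2+\frac{C\mu}{\nu}\big(\sigma^2+\Gamma\big).
\end{equation}
\end{theorem}

\begin{proof}
Take $w^o=0$ and condition on $w_{i-1}=w$. With the variables of Theorem \ref{thm:local}, we have $w_i=\langle y\rangle-\langle t\rangle$ and $\sum_kp_k\E t_k=\frac\mu K\sum_kg_k=0$. Identity \eqref{eq:varid} gives $\Var\langle t\rangle\le\mu^2\sigma^2$, and $\sum_kp_k\beta_k=\mu^2\Gamma$.

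We apply \eqref{eq:server} with one of two values of $\tau$. If $\chi<1$, the choice $1+\tau=1/\chi$ removes the middle term and gives $1+1/\tau=1/(1-\chi)$. For any $\chi$, we may instead take $\tau=c'/\ell$. By \eqref{eq:c}, the middle term is then at most $Cc'\sum_kp_k(D_k+\beta_k)$. For small enough $c'$, half of the negative term in \eqref{eq:a} absorbs the part involving $D_k$. Using the better choice,
\[
\E\|w_i\|^2\le\|w\|^2-c\sum_kp_kD_k+C\mu^2(\omega\sigma^2+\Gamma).
\]
By \eqref{eq:b}, $\sum_kp_kD_k\ge c\rho\|w\|^2-\mu^2\Gamma$. Therefore, with $c\le1$,
\begin{equation}\label{eq:onestep}
\E\big[\|\we_i\|^2\,\big|\,w_{i-1}\big]\le(1-c\rho)\|\we_{i-1}\|^2+C\mu^2(\omega\sigma^2+\Gamma).
\end{equation}
Iterating gives \eqref{eq:main}. In the special case, $\rho=\mu\nu$ and $\omega\le2$.
\end{proof}

For small $\mu$ we have $\omega\le2$ and $\Gamma=O(\mu)$. Since $\|g_k\|\le\delta\xi$, the separate term $O(\mu)\xi^2$ in \eqref{eq:old} becomes $O(\mu^2)\xi^2$, in line with \cite{khaled,koloskova}. The main gain is at large $\mu$, where $\Gamma$ stops growing because $m_k\le1$.

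To express this gain in communication rounds, consider uniform sampling at both levels, $L\ge2$, and a common epoch size $E$. Let $s^2=\frac1K\sum_ks_k^2>0$, and let the target error be $s^2/(\nu^2x)$ with $x\ge1$. By \eqref{eq:main2}, it suffices to take
\begin{equation}
\frac1{\mu\nu}=C\Big(\frac\kappa E+\frac{\sigma^2}{s^2}x+\min\{x,\sqrt{\kappa x}\}\Big).
\end{equation}
The number of iterations is of this order, times the logarithm of the ratio of initial to target error. A bound that is quadratic in $\mu$ yields only $\sqrt{\kappa x}$ in the last term. Thus, with $E\ge\kappa$ epochs, the number of iterations need not grow with $\kappa$.

\section{Importance Sampling: Probability Derivation}

\subsection{Optimal Probabilities}

The probabilities in \cite{rvs} minimize a bound on the gradient noise alone. Theorem \ref{thm:main} lets us include the incremental noise. Fix the data sampling, and suppose that $s_k>0$, $E_k\ge2$ and $\chi=1/L\le1/2$. By \eqref{eq:chi}, \eqref{eq:sigma} and \eqref{eq:Gamma}, we have $K^2(\sigma^2+\Gamma)\le F_1(p)+F_2(p)$, where
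\begin{equation}
F_1(p)=\sum_k\frac{s_k^2}{Lp_k},\qquad F_2(p)=\sum_ks_k^2\min\Big\{\frac1{p_k},\frac{\mu\delta}{Kp_k^2}\Big\}.
\end{equation}
By the Cauchy--Schwarz inequality, $F_1$ is minimized by $p_k'\propto s_k$, which has the form of the rule in \cite{rvs}. For $F_2$, let
\begin{equation}
p_k''\eqdef\min\Big\{\alpha s_k,\ \big(\mu\delta/K\big)^{1/3}(\alpha s_k)^{2/3}\Big\},
\end{equation}
where $\alpha$ makes the sum equal to one. The $k$th term of $F_2(p'')$ is $p_k''/\alpha^2$. For any probability vector $p$, put $r_k=p_k/p_k''$. Since $1/(r+r^2)$ is convex and $\sum_kp_k''r_k=1$,
\[
F_2(p)\ge\frac1{\alpha^2}\sum_k\frac{p_k''}{r_k+r_k^2}\ge\frac1{2\alpha^2}=\frac12F_2(p'').
\]
Admissible probability vectors must also satisfy $p_k\le1/L$. Choose an admissible $p^o$ with
\begin{equation}\label{eq:popt}
p_k^o\ge\min\Big\{\frac1L,\ \frac13\Big(p_k'+p_k''+\frac1K\Big)\Big\}.
\end{equation}
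Agents with $p_k^o=1/L$ contribute no more to $F_1+F_2$ than under any admissible $p$. The others contribute at most $3F_1(p')+9F_2(p'')$. Hence $p^o$ minimizes $F_1+F_2$ within a factor of $19$. When $\mu\delta\ge K\max_kp_k'$, we have $p''=p'$. Sampling in proportion to $s_k$ is therefore suitable for long local runs as well as for very short ones.

\subsection{Practical Problems}

Small probabilities produce large local steps, which can violate Assumption \ref{as:stable}. The uniform component in \eqref{eq:popt} ensures $\mu_k\le3\mu$. Likewise, averaging the data probabilities with uniform ones ensures $\delta_k\le2\delta$. Then \eqref{eq:main2} holds with absolute constants whenever $\mu\le\min\{\min_kE_k/(6\delta),\,1/(3\nu)\}$.

The values $s_k$ depend on $w^o$ and have to be estimated. Recursion \eqref{eq:onestep} is conditional on the past, so it remains valid when the probabilities are revised before each iteration, with $\rho,\omega,\sigma^2,\Gamma$ evaluated for the current scheme. We do not analyze a particular estimator here.

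\section{Worst-Case Examples}\label{sec:lower}

We now test the sharpness of Theorem \ref{thm:main} on explicit problems. The first result keeps the sampling scheme of the agents arbitrary. Its construction combines two known sources of bias: nearly parallel directions of high curvature \cite{woodworth,patel24}, and noise acting on a one-sided quadratic \cite{glasgow}.

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Fix $M\ge2$, $\delta\ge8\nu$, any sampling scheme for the agents, epoch sizes $E_k\ge2$, and a step-size with $\mu_k\nu\le1/4$ and $\eta_k\delta\le2-\epsilon$. Prescribe the values $\gamma_k=\|g_k\|$ and $\sigma_k$, not all zero. Suppose that the agents form pairs with equal $(p_k,E_k,\gamma_k,\sigma_k)$, and that
\begin{equation}\label{eq:nodom}
4\nu\mu_k^2s_k^2\le\mu\Gamma\quad\text{for all }k.
\end{equation}
Let $\sigma_\star^2$ be the largest value of \eqref{eq:sigma} compatible with these values. Then some problem with these values, satisfying Assumption \ref{as:convex} and using uniform data sampling, has
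\begin{equation}
\liminf_{i\to\infty}\E\|\we_i\|^2\ge\frac{c\mu}{\nu}\big(\sigma_\star^2+\Gamma\big)
\end{equation}
when $w_0=w^o$, where $c$ is an absolute constant.
\end{theorem}

Condition \eqref{eq:nodom} is automatic when all agents have the same parameters. For any other fixed choice of them, it holds once $\nu$ is small enough.

\begin{proof}
We give two problems with $w^o=0$. In both, each agent holds the two samples $x=\pm1$ and draws one of them per epoch. Write $q_k=1-\eta_k\nu$, so that $3/4\le1-\mu_k\nu\le q_k^e\le1$ for $e\le E_k$.

\emph{Incremental noise.} Set
\[
h_k=\frac{m_k}{4\mu_k},\qquad G=\frac1K\sum_kh_k\mu_k^2s_k^2=\frac{\mu\Gamma}4,\qquad \theta_k=\mu_ks_k\sqrt{\nu/G}.
\]
Then $h_k\le\delta/4$, and $\theta_k\le1$ by \eqref{eq:nodom}. Give the members of each pair opposite signs $\iota_k=\pm1$. With $u,v$ denoting the first two coordinates of $w$, let
\[
Q_k(w;x)=\frac\nu2\|w\|^2-\iota_k(\gamma_k+\sigma_kx)v+\frac{h_k}2(\iota_kv-\theta_ku)_+^2 .
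\]
These losses satisfy Assumption \ref{as:convex} and have the prescribed values. Along a local run with samples $x_0,x_1,\ldots$, the variable $z_e=\iota_kv_e-\theta_ku_e$ and the coordinate $u_e$ obey
\begin{align*}
z_{e+1}&=q_kz_e+\eta_k(\gamma_k+\sigma_kx_e)-\eta_kh_k(1+\theta_k^2)(z_e)_+,\\
u_{e+1}&=q_ku_e+\eta_kh_k\theta_k(z_e)_+ .
\end{align*}
In particular, $u$ stays nonnegative. Let $I_k=\eta_kh_k\sum_{e<E_k}\E(z_e)_+$ and $X_e=\sum_{j<e}q_k^{e-1-j}x_j$. The factor $(1+\operatorname{sign}X_e)/2$ lies in $[0,1]$, has mean $1/2$, and is independent of $z_0$. Multiplying the unrolled recursion for $z_e$ by it gives
\[
\E(z_e)_+\ge\tfrac12q_k^e\E z_0+\tfrac38e\eta_k\gamma_k+\tfrac12\eta_k\sigma_k\E|X_e|-2I_k .
\]
Khintchine's inequality \cite{szarek} gives $\E|X_e|\ge(\E X_e^2/2)^{1/2}\ge\sqrt e/2$. The averages of $e$ and $\sqrt e$ over $0\le e<E_k$ are at least $E_k/4$ and $\sqrt{E_k}/4$. The two middle terms therefore average to at least $\mu_ks_k/16$.

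Let $U_i\ge0$ be the mean of the first coordinate of $w_i$. Sum the last display over $e$, use $2\mu_kh_k\le1/2$, and average over a pair $\{k,k'\}$. The terms containing $\E v_0$ cancel, leaving
\[
\frac{I_k+I_{k'}}2\ge\mu_kh_k\Big(\frac{\mu_ks_k}{24}-\frac{\theta_kU_{i-1}}3\Big).
\]
We have $\frac1K\sum_kh_k\theta_k^2=\nu$ and $\frac1K\sum_kh_k\theta_k\mu_ks_k=\sqrt{\nu G}$. Hence
\[
U_i\ge(1-\mu\nu)U_{i-1}+\frac34\sum_kp_k\theta_kI_k\ge\Big(1-\frac54\mu\nu\Big)U_{i-1}+\frac\mu{32}\sqrt{\nu G}.
\]
Since $\mu\nu=\sum_kp_k\mu_k\nu\le1/4$, it follows that
\begin{equation}\label{eq:low1}
\liminf_i\E\|\we_i\|^2\ge\liminf_iU_i^2\ge\frac{G}{1600\nu}=\frac{\mu\Gamma}{6400\nu}.
\end{equation}

\emph{Gradient noise.} Take vectors $g_k$ attaining $\sigma_\star^2$, a unit vector $n$, and $Q_k(w;x)=\frac\nu2\|w\|^2+(g_k+\sigma_kxn)^\tran w$. Then $w_i=Rw_{i-1}-\langle t\rangle$, where the pair $(R,\langle t\rangle)$ is drawn afresh at each iteration and
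\[
R=\frac1L\sum_{k\in\Li}q_k^{E_k},\qquad t_k=\eta_k\sum_{e<E_k}q_k^{E_k-1-e}(g_k+\sigma_kx_en).
\]
We have $\E R\ge1-\mu\nu$ and $\Var R\le\E(1-R)^2\le\mu\nu/4$. Also $\Var t_k\ge\mu_k^2\sigma_k^2/(2E_k)$ and $\|\E t_k-\mu_kg_k\|\le m_k\mu_k\gamma_k/2$. Using \eqref{eq:varid} and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we get $\Var\langle t\rangle\ge\mu^2(\sigma_\star^2/2-\Gamma/4)$. The same inequality and the law of total variance give
\[
\Var w_i\ge(1-2\mu\nu)\Var w_{i-1}+\tfrac12\Var\langle t\rangle-\tfrac14\mu\nu\,\E\|w_{i-1}\|^2 .
\]
The first two moments of $w_i$ converge because $0<R\le\max_kq_k^{E_k}<1$. Passing to the limit,
\begin{equation}\label{eq:low2}
\lim_i\E\|\we_i\|^2\ge\frac{\mu}{9\nu}(\sigma_\star^2-\Gamma).
\end{equation}
Use \eqref{eq:low2} if $\sigma_\star^2\ge2\Gamma$, and \eqref{eq:low1} otherwise.
\end{proof}

Thus both steady-state terms in \eqref{eq:main2} have the correct order. So does the rate, since the mean in the second problem contracts by the factor $\E R\ge1-\mu\nu$. We next show that the factor $\omega$ in \eqref{eq:main} cannot be dropped.

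\begin{theorem}[\textbf{The logarithm is necessary for a single agent per iteration}]\label{thm:log}
Let $K=2$, $L=1$, $p_k=1/2$, $N_k=1$ and $E_k=E$, and let Assumption \ref{as:stable} hold. Suppose that $\ell=\log(3+\mu\delta)$ exceeds a sufficiently large absolute constant and that $\mu\nu\ell\le1/4$. For every $\gamma>0$ there are a problem in $\mathbb R^2$ satisfying Assumption \ref{as:convex}, with $\sigma^2=\Gamma=\gamma^2$, and a point $w_0$, such that
\begin{equation}
\|\we_i\|^2\ge c\,\frac{\mu\ell\gamma^2}{\nu}
\end{equation}
for all $i$ and every sequence of selected agents. Here $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Each agent will rotate the iterate toward its own side at little cost in norm, and then push it outward. Put
\[
n=\frac{\ell}{16},\qquad\theta=\sqrt{n\mu\nu}\le\frac18,\qquad\Delta=\frac\theta n,\qquad A=112,\qquad B=3A+3,\qquad b=\frac{\theta\gamma}{A\nu}.
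\]
Then $\theta\Delta=\mu\nu$ and $\mu\gamma=A\Delta b$. Since $E\ge\mu\delta/2$, each of $1/n$, $\mu\nu$, $\exp(3n)/(\mu\delta)$ and $\exp(3n)/E$ is as small as we wish when $\ell$ is large. Define $P_2(u,v)=P_1(u,-v)$ and
\[
P_1(u,v)=\frac\nu2(u^2+v^2)-\gamma v+\frac{(v-\theta u)_+^2}{2\mu}+\frac1{2\mu\Delta}\int_{-2\theta}^\infty(au-v)_+^2\exp\Big(\frac{\theta-a}\Delta\Big)da .
\]
These risks are $\nu$-strongly convex, and their gradients are Lipschitz with constant at most $\nu+2/\mu+2\exp(3n)/\mu\le\delta$. Their gradients at the origin are $(0,\mp\gamma)$, so $w^o=0$ and $\sigma^2=\Gamma=\gamma^2$.

Write $t=v/u$ and $r=\|(u,v)\|$. We claim that the set
\[
\Omega=\{u>0,\ |t|\le\theta+B\Delta,\ r\ge b\}
\]
is mapped into itself by one iteration. By symmetry, it suffices to treat agent 1.

Consider an epoch that starts at a point with
\begin{equation}\label{eq:hyp}
u>0,\qquad|t|\le\theta+B\Delta\ (\le2\theta),\qquad r\ge b/2 .
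\end{equation}
Let $\phi=\Delta\exp((\theta-t)/\Delta)$ and $d=(t-\theta)_+$. The integral term of $P_1$ equals $\Delta u^2\phi/\mu$ there. Marking the values after the epoch by primes, direct differentiation gives
\begin{align}
u'&=u\Big(1-\frac{\mu\nu+(t+2\Delta)\phi-\theta d}{E}\Big),\notag\\
t'-t&=\frac{u}{Eu'}\Big(\frac{\mu\gamma}u+\big(1+t(t+2\Delta)\big)\phi-(1+t\theta)d\Big),\label{eq:t}\\
r'&\ge r-\frac{\mu}{Er}\nabla P_1(w)^\tran w\ge r\Big(1-\frac{\mu\nu+d^2+2\Delta\phi}E\Big)+\frac{\mu\gamma}E\cdot\frac vr .\label{eq:r}
\end{align}
Under \eqref{eq:hyp} we have $\mu\gamma/u\le3A\Delta$, $\phi\le\Delta\exp(3n)$ and $d\le B\Delta$. For large $\ell$, the factors $u/u'$, $1+t(t+2\Delta)$ and $1+t\theta$ lie in $[1/2,2]$. Equation \eqref{eq:t} then shows that:
\begin{itemize}
\item[(i)] $|t'-t|\le\Delta$;
\item[(ii)] if $t\le\theta$, then $t'-t\ge\phi/(4E)$;
\item[(iii)] if $t\ge\theta+(B-1)\Delta$, then $t'\le t$, because $\phi\le\Delta$ and $d\ge(3A+2)\Delta$.
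\end{itemize}
Hence the conditions on $u$ and $t$ in \eqref{eq:hyp} are preserved.

Start in $\Omega$ and consider any initial stretch of epochs satisfying \eqref{eq:hyp}. By (i) and (ii), the epochs with $t<\theta-\Delta$ come first, and they raise $t$ by at most $3\theta$ in total. In all other epochs, $\phi\le3\Delta\le\theta$. Summing over the stretch,
\[
\frac1E\sum\phi\le13\theta,\qquad \frac1E\sum(\mu\nu+d^2+2\Delta\phi)\le\Big(27+\frac{B^2}n\Big)\mu\nu\le28\mu\nu .
\]
An epoch with $t<\theta/2$ has $\phi\ge\Delta\exp(n/2)$, so there are at most $13n\exp(-n/2)E\le E/100$ such epochs. In them $v/r\ge-2\theta$, while in the others $v/r\ge0.48\,\theta$. Unrolling \eqref{eq:r}, the radius after the stretch is at least $(1-28\mu\nu)b-\mu\gamma\theta/50$. This is at least $b/2$, since $\mu\gamma\theta=A\mu\nu b$ and $\mu\nu$ is small.

By induction, \eqref{eq:hyp} holds in all $E$ epochs. Unrolling \eqref{eq:r} over the whole run, and using $1-28\mu\nu\ge0.9$, the final radius is at least
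\[
(1-28\mu\nu)b+(0.9\cdot0.99\cdot0.48-0.02)\mu\gamma\theta\ge(1-28\mu\nu)b+\tfrac14A\mu\nu b=b .
\]
This proves the claim. Starting from $w_0=(b,0)$, we get $\|\we_i\|^2\ge b^2=\mu\ell\gamma^2/(16A^2\nu)$.
\end{proof}

The same loss can occur for any $L$. List $2L$ agents whose risks alternate between $P_1$ and $P_2$, and use systematic sampling in this fixed order, as described in \cite{rvs}, with uniform probabilities. Every selected set then contains one type only, and the iterates are those of Theorem \ref{thm:log}. For $L\ge2$, pivotal sampling has the same inclusion probabilities and removes the logarithm.

Finally, we return to the parameter $\xi$ in \eqref{eq:old}. When only $\xi$ is prescribed, the worst-case error decreases with the step-size beyond $1/\delta$.

\begin{theorem}[\textbf{Dependence on the local minimizers at large step-sizes}]\label{thm:xi}
Let $M\ge2$, let $K$ be a multiple of four, and let $p_k=1/K$, $\chi\le1/2$, $N_k=1$ and $E_k=E\ge\max\{2,\mu\delta\}$. Suppose that $1/\delta\le\mu\le1/(4\nu)$. Among the problems satisfying Assumption \ref{as:convex} whose local minimizers obey $\|w_k^o-w^o\|\le\xi$, the supremum of $\limsup_i\E\|\we_i\|^2$ is $\xi^2/(\mu\nu)$ up to absolute constant factors.
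\end{theorem}

\begin{proof}
Let $z=\frac1K\sum_kw_k^o$ and condition on $w_{i-1}$. Apply \eqref{eq:server} with $\tau=1$, $y_k=w_{k,E}-w_k^o$ and $t_k=z-w_k^o$. Each epoch contracts distances by $1-\mu\nu/E$, so $\|y_k\|^2\le(1-\mu\nu)\|w_{i-1}-w_k^o\|^2$. Since $\frac1K\sum_k\|t_k\|^2\le\xi^2$,
\[
\E\|w_i-z\|^2\le(1-\mu\nu)\E\|w_{i-1}-z\|^2+2\xi^2 .
\]
Together with $\|z-w^o\|\le\xi$, this proves the upper bound.

For the lower bound, let $\theta^2=\mu\nu$ and work in the first two coordinates. Form four equal groups by combining $n=(\theta,\pm\sqrt{1-\theta^2})$ with $(h,a)=(\frac1{2\mu},\xi)$ or $(\frac1\mu,-\frac\xi2)$. Give each group the quadratic risk with Hessian $H_k=\nu I+(h-\nu)nn^\tran$ and minimizer $w_k^o=an$. Then $w^o=0$. Put $A_k=I-(I-\mu H_k/E)^E$. The mean of $w_i$ converges to the solution $w$ of $\frac1K\sum_kA_kw=\frac1K\sum_kA_kw_k^o$. The matrix on the left is diagonal, with first entry in $(0,\mu\nu+\theta^2]$. The first entry on the right is
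\[
\frac{\theta\xi}4\Big[1-2\Big(1-\frac1{2E}\Big)^E+\Big(1-\frac1E\Big)^E\Big]\ge\frac{\theta\xi}4\cdot\frac{E(E-1)}{4E^2}\Big(1-\frac1E\Big)^{E-2}\ge\frac{\theta\xi}{96},
\]
where we bounded a second difference by the smallest second derivative. The limiting mean therefore has norm at least $\xi/(192\sqrt{\mu\nu})$.
\end{proof}

\section{Conclusion}

We bounded the mean-square-error of ISFedAvg throughout the range in which its local updates are stable. The contribution of the local epochs is quadratic in the step-size for short local runs and linear for long ones. The resulting bound is sharp under the conditions of Theorem \ref{thm:lower}, and it leads to explicit inclusion probabilities. At large step-sizes the joint law of the selected agents also matters: systematic sampling can lose a logarithmic factor that pivotal sampling of two agents already avoids.

\begin{thebibliography}{99}\small
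\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{rvs} E. Rizk, S. Vlaski, and A. H. Sayed, ``Optimal importance sampling for federated learning,'' arXiv:2010.13600, 2020.
\bibitem{rvs2} E. Rizk, S. Vlaski, and A. H. Sayed, ``Federated learning under importance sampling,'' arXiv:2012.07383, 2020.
\bibitem{khaled} A. Khaled, K. Mishchenko, and P. Richt\'arik, ``Tighter theory for local SGD on identical and heterogeneous data,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
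\bibitem{chen} W. Chen, S. Horv\'ath, and P. Richt\'arik, ``Optimal client sampling for federated learning,'' \emph{Trans. Machine Learning Research}, 2022.
\bibitem{abc} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under the ABC variance condition,'' arXiv:2611.14239, 2026.
\bibitem{woodworth} B. Woodworth, K. K. Patel, and N. Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{mangold} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, ``Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation,'' in \emph{Proc. AISTATS}, 2025.
\bibitem{fedrr} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Proximal and federated random reshuffling,'' in \emph{Proc. ICML}, 2022.
\bibitem{charles} Z. Charles and J. Kone\v{c}n\'y, ``Convergence and accuracy trade-offs in federated learning and meta-learning,'' in \emph{Proc. AISTATS}, 2021.
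\bibitem{mwang} M. Wang, ``Faster to the wrong answer: The price of local updates in federated optimization,'' arXiv:2611.24057, 2026.
\bibitem{khaledjin} A. Khaled and C. Jin, ``Faster federated optimization under second-order similarity,'' in \emph{Proc. ICLR}, 2023.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{patel24} K. K. Patel et al., ``The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication,'' in \emph{Proc. COLT}, 2024.
\bibitem{patel26} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731, 2026.
\bibitem{chauvet} G. Chauvet, ``A comparison of pivotal sampling and unequal probability sampling with replacement,'' \emph{Statistics \& Probability Letters}, vol. 121, 2017.
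\bibitem{rr} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Mathematica}, vol. 58, 1976.
\end{thebibliography}

\end{document}
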